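# Optimal Rates for Faithful Simulation with Coding for Computing: Product Receivers and Chordal Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Alice and Bob share many copies of a finite-dimensional state $\rho^{AB}$. Bob must faithfully simulate a function of two local measurements, using common randomness and a classical message from Alice. Høst-Madsen gave two achievable rate regions, and asked for one region containing both and for a converse. We give such a region and show that it can be strictly larger. If Bob measures every copy with the same POVM before decoding, as in the original problem statement, its communication rate is optimal for all states and measurements. If Bob may measure collectively, the rate is optimal for projective measurements on states of maximal support whose independence graph is chordal. This includes projective measurements on all full-rank states. For every non-chordal graph, optimality fails on some projective instance of maximal support. Both converses extend to the whole trade-off with common randomness when the state is two-extendible (for example, separable) and the target measurement is projective on its support.

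## I. Introduction

A receiver that needs only a function of distributed data can often be served at a lower rate than one that needs the data. The basic classical result is due to Orlitsky and Roche [2]. If Alice observes $U$, and Bob observes $V$ and wants $g(U,V)$, the optimal rate is the conditional graph entropy $H_G(U|V)$.

When $U$ and $V$ are outcomes of quantum measurements, a second saving is possible. Winter [3] showed that part of a measurement outcome is unrelated to the measured system and can be supplied by common randomness. The simulation is called faithful if it reproduces the correlation between the outcome and a purifying reference. Wilde, Hayden, Buscemi and Hsieh [4] added quantum side information. Atif, Heidari and Pradhan [5] treated two measuring parties who report to a third.

Høst-Madsen [1] combined the two savings in the two-terminal setting of Orlitsky and Roche. He obtained two achievable regions. One has the better bound on communication, while the other can have the better bound on communication plus common randomness. He left open whether a single region contains both, and whether a nontrivial converse can be proved.

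The difficulty with a converse is that Bob is allowed to destroy his quantum system. The single-letter converses with side information in [4], [6] concern a measurement on Alice's system alone, and they require Bob's system to be left almost undisturbed. Without that requirement, the Wyner–Ziv argument [7] produces a quantum auxiliary system, as in Luo and Devetak [8]. Such bounds are matched by entanglement-assisted protocols [9], whereas the codes here are built from classical auxiliary variables.

This paper has three results.

- Theorem 2 gives one region that contains both regions of [1] and their convex hull. Examples show strict improvement in both bounds.
- Theorem 4 gives the exact, single-letter communication rate for every state and measurement when Bob uses a *product receiver*, that is, when he measures each copy with the same POVM and then decodes classically.
- Theorem 6 allows arbitrary *collective receivers* and concerns projective measurements on states of maximal support. The single-letter rate is optimal for all such instances with a given independence graph if and only if that graph is chordal.

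In both converses we obtain the entire rate region if, in addition, the state is two-extendible and the target is projective on its support.

For classical sources, our region has the form of the channel simulation regions of Cuff [10] and of Yassaee, Gohari and Aref [11]. The coding argument adapts Cuff's likelihood encoder; quantum likelihood encoders have also been developed by Bernard and Padakandla [12]. The link between chordal graphs and one-way measurements is due to Kribs, Mintah, Nathanson and Pereira [13], [14], who studied perfect discrimination of product states from one copy. We need, and prove, an approximate version of their construction with an error bound independent of the dimension.

Notation and standard facts about entropy, fidelity and gentle measurement follow [15]. Hilbert spaces are finite-dimensional, alphabets are finite, and logarithms are binary. We write $[a]=\{1,\ldots,a\}$, and $h_2$ is the binary entropy function. As in [1], $R$ denotes the reference system inside an information quantity and the communication rate outside it.

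## II. Problem Statement

Let $\rho=\rho^{AB}$ have purification $\phi^{RAB}$ and support projector $\Pi$. An *instance* consists of $\rho$, POVMs $\{\Lambda^A_u\}_{u\in\mathcal U}$ and $\{\Lambda^B_v\}_{v\in\mathcal V}$, and a function $g:\mathcal U\times\mathcal V\to\mathcal Z$. The target measurement is

$$\Lambda_z=\sum_{u,v:\,g(u,v)=z}\Lambda^A_u\otimes\Lambda^B_v .$$

Put $p(u,v)=\operatorname{Tr}\{(\Lambda^A_u\otimes\Lambda^B_v)\rho\}$ and $\theta^{RZ}=\sum_z\operatorname{Tr}_{AB}\{\Lambda_z\phi\}\otimes|z\rangle\langle z|$.

A code of length $n$ uses common randomness $m\in[t]$, independent of the source. Alice measures $A^n$ with a POVM depending on $m$ and sends the outcome $j\in[s]$. Bob produces $z^n$ in one of two ways.

- A **product receiver** applies a POVM $\{\Lambda^B_x\}_{x\in\mathcal X}$, not depending on $(j,m)$, to each copy and outputs $z^n=f(j,m,x^n)$. This is the receiver in the problem statement of [1].
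- A **collective receiver** applies any POVM on $B^n$ depending on $(j,m)$. The proof of [1, Thm. 5] uses a receiver of this kind.

Let $\{\tilde\Lambda_{z^n}\}$ be the resulting POVM on $A^nB^n$, let $\tilde\theta$ be the resulting state on $R^nZ^n$, and put $\omega=\rho^{\otimes n}$. The error of the code is

$$\epsilon_n=\sum_{z^n}\big\|\sqrt\omega(\tilde\Lambda_{z^n}-\Lambda_{z^n})\sqrt\omega\big\|_1=\big\|\tilde\theta-\theta^{\otimes n}\big\|_1. \tag{1}$$

This is the criterion of [1], and the equality is [4, Lemma 4]. A pair $(R,S)$ of nonnegative rates is *achievable* if there are codes with $\epsilon_n\to0$, $\limsup\frac1n\log s\le R$ and $\limsup\frac1n\log t\le S$. The *optimal communication rate* is the infimum of $R$ over achievable pairs. Allowing Alice a sub-POVM, as [1] does, changes nothing: completing it adds one message and at most doubles the error.

Following [2], call $u,u'$ *independent* if $g(u,v)=g(u',v)$ whenever $p(u,v)>0$ and $p(u',v)>0$. The *independence graph* $\bar G$ joins distinct independent elements of $\mathcal U$. It is the complement of the characteristic graph of [2]. Let $\mathcal G$ be the family of nonempty independent sets, that is, of cliques of $\bar G$.

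For $w\in\mathcal G$, let $\tilde g(w,v)$ be the common value of $g(u,v)$ over $u\in w$ with $p(u,v)>0$. If there is no such $u$, choose it arbitrarily. Both schemes of [1] are based on the operators

$$M_w=\sum_{u\in w}p(w|u)\Lambda^A_u, \tag{2}$$

$$N_{z|w}=\sum_{v:\,\tilde g(w,v)=z}\Lambda^B_v, \tag{3}$$

where $p(w|u)$ is supported on independent sets containing $u$. The region of [1, Thm. 5] is

$$R\ge I(W;RB)-I(W;W_B\hat B),\qquad R+S\ge H(W)-I(W;W_B\hat B). \tag{4}$$

Here $W_B$ is the outcome of a coarse version of Bob's measurement, and $\hat B$ is his system after it. The region of [1, Thm. 6] is

$$R\ge I(U;RB)-I(W;V),\qquad R+S\ge I(W;U)-I(W;V), \tag{5}$$

with $p(w|u)$ minimizing the last expression. The minimum is $H_G(U|V)$.

We replace (2) and (3) by arbitrary measurements that reproduce the target on the support of $\rho$.

**Definition 1.** A *decomposition* is a POVM $\{M_w\}_{w\in\mathcal W}$ on $A$, together with a POVM $\{N_{z|w}\}_z$ on $B$ for each $w$, such that

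$$\Pi\Big(\sum_wM_w\otimes N_{z|w}\Big)\Pi=\Pi\Lambda_z\Pi\quad\text{for all }z. \tag{6}$$

Given $\{\Lambda^B_x\}$, it is an *$X$-decomposition* if $N_{z|w}=\sum_{x:\,h(w,x)=z}\Lambda^B_x$ for some function $h$.

Information quantities for a decomposition are evaluated on $\sum_w|w\rangle\langle w|\otimes\operatorname{Tr}_A\{M_w\phi\}$. Where $X$ or $Z$ appears, $B$ is first measured with $\{\Lambda^B_x\}$ or $\{N_{z|w}\}$, respectively.

**Theorem 2.** *For every decomposition, all nonnegative pairs satisfying*

$$R\ge I(W;RB)-I(W;Y), \tag{7}$$

$$R+S\ge I(W;RZ)-I(W;Y) \tag{8}$$

*with $Y=B$ are achievable by collective receivers. For every $X$-decomposition, those satisfying (7) and (8) with $Y=X$ are achievable by product receivers using $\{\Lambda^B_x\}$.*

To compare this with [1], note that $p(u,v)=0$ implies $\Pi(\Lambda^A_u\otimes\Lambda^B_v)\Pi=0$. Hence (2) and (3) form a $V$-decomposition. For it, data processing gives

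$$I(W;W_B\hat B)\le I(W;B),\qquad I(W;V)\le I(W;B),$$

$$I(W;RB)\le I(U;RB),\qquad I(W;RZ)\le I(W;U)\le H(W).$$

Theorem 2 therefore contains both (4) and (5), and it obtains (5) with a product receiver.

The union of the regions with $Y=B$ is also convex. Choose between two decompositions with a coin and include the coin in $W$. The coin is independent of $RB$ and, by (6), of $RZ$, so both bounds are averaged.

**Definition 3.** The target is *sharp* if every $\Pi\Lambda_z\Pi$ is a projector. The state is *two-extendible* if some state on $ABB'$ has both its $AB$ and $AB'$ marginals equal to $\rho$.

Every separable state is two-extendible.

**Theorem 4.** *Consider product receivers for an arbitrary instance.*

*(a) For a given POVM $\{\Lambda^B_x\}$, the optimal communication rate is*

$$R_X=\min_{X\text{-decompositions}}\big[I(W;RB)-I(W;X)\big]. \tag{9}$$

*It suffices to take $\mathcal W=\mathcal Z^{\mathcal X}$ and $h(w,x)=w(x)$. If no $X$-decomposition exists, no pair is achievable.*

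*(b) If the target is sharp and $\rho$ is two-extendible, the achievable region for this POVM is exactly the union of (7)–(8), with $Y=X$, over the same decompositions.*

*(c) The minimum of $R_X$ over all POVMs is attained with $|\mathcal X|\le\kappa d_B^2|\mathcal Z|+1$, where $\kappa=d_A^2d_B^2|\mathcal Z|+1$ and $d_A,d_B$ are the local dimensions. Letting the POVM vary with $n$ gives no smaller communication rate.*

For fixed $\{\Lambda^B_x\}$, (9) is a convex minimization over $\{M_w\}$; see (11) below.

**Definition 5.** An instance is *projective* if all $\Lambda^A_u$ and $\Lambda^B_v$ are nonzero projectors. It then has *maximal support* if

$$\Pi=\sum_{u,v:\,p(u,v)>0}\Lambda^A_u\otimes\Lambda^B_v.$$

For a projective instance, a *graph POVM* is a POVM $\{M_w\}_{w\in\mathcal G}$ with $M_w\Lambda^A_u=0$ whenever $u\notin w$. Define

$$H_G(A|B)=\min_{\text{graph POVMs}}I(W;R|B).$$

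Unlike (2), a graph POVM need not commute with the $\Lambda^A_u$. A classical source is a projective instance of maximal support. For it, $I(W;RB)\ge I(W;U)$ with equality for diagonal POVMs, so $H_G(A|B)=H_G(U|V)$.

A graph is *chordal* if it has no induced cycle of length four or more.

**Theorem 6.** *Consider collective receivers and projective instances of maximal support.*

*(a) If $\bar G$ is chordal, the optimal communication rate is $H_G(A|B)$. If $\rho$ is also two-extendible, the achievable region is exactly the union of (7)–(8), with $Y=B$, over graph POVMs combined with (3).*

*(b) For every non-chordal graph there is $c>0$ with the following property. For every $\delta>0$, some such instance has this independence graph, admits the achievable pair $(\delta,0)$, and has $I(W;R|B)\ge c$ for every decomposition.*

By Theorem 4, every product receiver needs rate at least $c$ on the instances in (b).

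**Corollary 7.** *Let the instance be projective and let $\rho$ have full rank. Let $\bar U$ be the function $g(U,\cdot)$. With collective receivers, the optimal communication rate is $I(\bar U;R|B)$. If $\rho$ is also two-extendible, the achievable region is exactly*

$$R\ge I(\bar U;R|B),\qquad R+S\ge I(\bar U;RZ)-I(\bar U;B).$$

The following examples isolate three different gains over (4) and (5). In each, $\eta>0$ is small.

**Example 8 (decoding before measuring).** Let $\rho=\frac{1-\eta}{d}\sum_u|uu\rangle\langle uu|+\eta I/d^2$. Alice's basis is the standard basis, Bob's is the Fourier basis, and $g(u,v)=u+v \bmod d$. Then $U$ and $V$ are independent and uniform. The schemes of [1] are forced to use $W=U$ and $W_B=V$, so both need $R\ge\log d$. By Corollary 7 the exact region is $R\ge H(U|B)$, and $H(U|B)\to0$ as $\eta\to0$.

**Example 9 (saving common randomness).** Let $\rho=\beta\otimes\beta$ with $\beta=(1-\eta)|+\rangle\langle+|+\eta|-\rangle\langle-|$. Use the standard bases and $g(u,v)=u\oplus v$. Both (4) and (5) require $R+S\ge1$. Given $Z$, the two values of $U$ leave the reference in pure states with overlap $(1-2\eta)^2$. By Corollary 7 the exact region is

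$$R\ge h_2(\eta),\qquad R+S\ge h_2\big(2\eta(1-\eta)\big).$$

Both bounds vanish as $\eta\to0$. Since $I(U;B)=0$, a product receiver attains them.

**Example 10 (measuring coherently).** Let $\mathcal U=[4]$, $\mathcal V=\{0,1\}$ and $g(u,v)=uv$, with standard bases. Put $|e_\pm\rangle=(|2\rangle\pm|3\rangle)/\sqrt2$, $|a\rangle=(|1\rangle+|e_+\rangle)/\sqrt2$, $|b\rangle=(|4\rangle+|e_-\rangle)/\sqrt2$, and

$$\rho=\tfrac{1-\eta}2\big(|a\rangle\langle a|+|b\rangle\langle b|\big)\otimes|0\rangle\langle0|+\tfrac\eta2\big(|1\rangle\langle1|+|4\rangle\langle4|\big)\otimes|1\rangle\langle1|.$$

The maximal independent sets are $\{1,2,3\}$ and $\{2,3,4\}$. Assign them the operators $|1\rangle\langle1|+|e_-\rangle\langle e_-|$ and $|4\rangle\langle4|+|e_+\rangle\langle e_+|$. This graph POVM gives a $V$-decomposition by Lemma 13. Both operators compress to $I/2$ on the span of $|a\rangle,|b\rangle$, so $R_V\to0$ as $\eta\to0$.

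Now take any POVM of the form (2) and merge its outcomes into the two maximal sets. The outcome probabilities under $|a\rangle$ and $|b\rangle$ differ by $1/2$. In the limit $\eta\to0$ this forces $I(W;R|B)\ge1-h_2(1/4)$. Thus (4) and (5) require $R>0.18$ for small $\eta$.

## III. Proof of Theorem 2

We use two known facts. Let $\{p(w),\sigma_w\}$ be an ensemble with average $\sigma$ and Holevo information $\chi$. Fix $\delta>0$, and draw $L_n$ words $w^n(l)$ independently from $p^n$.

- *Covering* [16]: if $L_n\ge2^{n(\chi+\delta)}$, then $E\big\|L_n^{-1}\sum_l\sigma_{w^n(l)}-\sigma^{\otimes n}\big\|_1\to0$.
- *Packing* [17]: if $L_n\le2^{n(\chi-\delta)}$ or $L_n=1$, the expected minimum error probability for identifying a uniform $l$ from $\sigma_{w^n(l)}$ tends to zero.

Write $p(w)\phi_w^{RB}=\operatorname{Tr}_A\{M_w\phi\}$. Let $\theta_w^{RZ}$ result from measuring $B$ in $\phi_w$ with $\{N_{z|w}\}$. Then $\sum_wp(w)\phi_w=\phi^{RB}$, and (6) gives $\sum_wp(w)\theta_w=\theta$. Set

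$$s=\lceil2^{n(R+3\delta)}\rceil,\qquad t=\lceil2^{nS}\rceil,\qquad L=\max\{1,\lfloor2^{n(I(W;Y)-\delta)}\rfloor\}.$$

Let $m$ be uniform. Draw words $w^n(j,l,m)$ independently from $p^n$ for $(j,l,m)\in[s]\times[L]\times[t]$, and define

$$a_m=\Big\|\frac1{sL}\sum_{j,l}\phi_{w^n(j,l,m)}-(\phi^{RB})^{\otimes n}\Big\|_1,\qquad b=\Big\|\frac1{sLt}\sum_{j,l,m}\theta_{w^n(j,l,m)}-\theta^{\otimes n}\Big\|_1 .$$

For each $(j,m)$, let $\{T_l^{(j,m)}\}_l$ be a minimum-error POVM for identifying $l$ from $Y^n$ in the state $\phi_{w^n(j,l,m)}$. When $Y=X$, take a deterministic maximum-likelihood rule. Let $e_{jlm}$ be its error probability given $l$. Write $\bar a$ and $\bar e$ for the averages of $a_m$ and $e_{jlm}$.

For large $n$, (7) and (8) give $sL\ge2^{n(I(W;RB)+\delta)}$ and $sLt\ge2^{n(I(W;RZ)+\delta)}$. Hence $E[\bar a+b+\bar e]\to0$. Fix codebooks with $\bar a+b+\bar e\to0$. Three things remain to be shown.

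### 1) Alice can prepare the codeword states

For each $m$, consider the ideal state

$$\xi_m=\frac1{sL}\sum_{j,l}|j,l\rangle\langle j,l|\otimes\phi_{w^n(j,l,m)},$$

and purify it with a sufficiently large system $A'$. Its $R^nB^n$ marginal is at distance $a_m$ from that of $\phi^{\otimes n}$. By Uhlmann's theorem, some isometry from $A^n$ to $A'$ and the index registers takes $\phi^{\otimes n}$ to within $2\sqrt{a_m}$ of this purification.

Alice applies the isometry, measures $(j,l)$, discards $A'$ and sends $j$. The joint state of the indices and $R^nB^n$ is then within $2\sqrt{a_m}$ of $\xi_m$.

### 2) Bob can decode and then measure

Suppose that the state is $\phi_{w^n(j,l,m)}$, and write $e=e_{jlm}$.

If $Y=B$, Bob measures with the Kraus operators $(T_{\hat l}^{(j,m)})^{1/2}$ and obtains $\hat l$. He then measures copy $i$ with $\{N_{z|w_i(j,\hat l,m)}\}_z$. By the gentle operator lemma, the unnormalized state in the branch $\hat l=l$ is within $2\sqrt e$ of $\phi_{w^n(j,l,m)}$. The other branches have total trace $e$. The final state on $R^nZ^n$ is therefore within $3\sqrt e$ of $\theta_{w^n(j,l,m)}$.

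If $Y=X$, Bob measures $x^n$, computes $\hat l$, and outputs $z_i=h(w_i(j,\hat l,m),x_i)$. This is a product receiver. Using $l$ in place of $\hat l$ would give exactly $\theta_{w^n(j,l,m)}$, so the distance is at most $2e\le3\sqrt e$.

### 3) The simulation is faithful

The triangle inequality, monotonicity of the trace distance and concavity of the square root give

$$\epsilon_n\le2\sqrt{\bar a}+3\sqrt{\bar e}+b\to0.$$

Letting $\delta$ tend to zero sufficiently slowly completes the proof. ∎

## IV. Proof of Theorem 4

The first two steps apply to both receivers and are used again in Section V. Let $\mathcal N:B\to Y$ be the measurement $\{\Lambda^B_x\}$ for a product receiver, and the identity for a collective receiver.

Given a code, write $K=(j,m)$ and $Q_i=KY^{\setminus i}$, where $Y^{\setminus i}$ consists of all copies of $Y$ except the $i$th. Define a channel $\mathcal E_i:A\to Q_i$ as follows. It prepares $m$ and the other $n-1$ copies of $\rho$, inserts its input as $A_i$, performs Alice's measurement, and applies $\mathcal N$ to the other copies of $B$.

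Bob obtains $z_i$ by measuring $Q_iY_i$. Composing this measurement with $\mathcal E_i\otimes\mathcal N$ gives a POVM $\{\tilde\Lambda^{(i)}_z\}$ on $AB$. Taking the $R_iZ_i$ marginal in (1) shows that

$$\sum_z\big\|\sqrt\rho\,(\tilde\Lambda^{(i)}_z-\Lambda_z)\sqrt\rho\big\|_1\le\epsilon_n. \tag{10}$$

### 1) The rate expressions are conditional mutual informations

Let $\mathcal T:C\to Y$ be a channel with isometric extension $C\to YF$. For every state on $WC$,

$$I(W;C)-I(W;Y)=I(W;F|Y)=H(F|Y)-H(F|WY). \tag{11}$$

So this difference cannot increase when outcomes of $W$ are merged. It is also convex in the state when the marginal on $C$ is fixed. The next lemma is the Wyner–Ziv argument with $F$ in the role of the source.

**Lemma 11.** *Take any state on $KC^n$. For each $i$ separately, apply $\mathcal T$ to the other copies and measure $KY^{\setminus i}$, with outcome $W_i\in\mathcal W$. Let $\sigma^{WC}$ be the average over $i$ of the states of $W_iC_i$. Then*

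$$I(K;C^n)\ge H(F^n|Y^n)-nH(F|WY)_\sigma .$$

*Proof.* We have $I(K;C^n)\ge I(K;F^n|Y^n)=H(F^n|Y^n)-H(F^n|KY^n)$. Strong subadditivity, data processing and concavity of conditional entropy give, in that order,

$$H(F^n|KY^n)\le\sum_iH(F_i|KY^n)\le\sum_iH(F_i|W_iY_i)\le nH(F|WY)_\sigma.\qquad∎$$

### 2) Any measurement of $Q_i$ gives single-letter bounds

**Lemma 12.** *For each $i$, choose a measurement of $Q_i$ with outcomes in $\mathcal W$. Let $M^{(i)}$ be the POVM on $A$ obtained by composing it with $\mathcal E_i$, and put $\bar M=\frac1n\sum_iM^{(i)}$.*

*(i) The code satisfies $\frac1n\log s\ge I(W;RB)-I(W;Y)$, evaluated for $\bar M$.*

*(ii) Let a sequence of codes achieve $(R,S)$, with $\mathcal N$ and $\mathcal W$ fixed. Suppose that $\bar M\to M$ along a subsequence and that $(M,N)$ is a decomposition. If the target is sharp and $\rho$ is two-extendible, then (8) holds for $(M,N)$.*

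*Proof.* (i) The common randomness is independent of $R^nB^n$ and $j$ is classical, so $I(K;R^nB^n)\le\log s$. Apply Lemma 11 to the state just after Alice's measurement, with $C=RB$ and $\mathcal T=\mathcal N\circ\operatorname{Tr}_R$. The marginal on $C^n$ is $(\phi^{RB})^{\otimes n}$, so $H(F^n|Y^n)=nH(F|Y)$. The state $\sigma$ is the one obtained by measuring $\phi$ with $\bar M$. Now use (11).

(ii) Every extension of $\rho$ is obtained from $\phi$ by a channel on $R$. Two-extendibility therefore gives a channel $\mathcal D:R\to B'$ for which $AB'$ is in the state $\rho$. Apply Lemma 11 to the *final* state of the code, with

$$C=RZ,\qquad \mathcal T=\mathcal N\circ\mathcal D\circ\operatorname{Tr}_Z .$$

Call the output of this channel $Y'$, and use on $KY'^{\setminus i}$ the measurement chosen for $Q_i$. We have $I(K;C^n)\le\log(st)$. By (1) and the Fannes inequality, $H(F^n|Y'^n)=nH(F|Y')_\theta+o(n)$. Hence

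$$\tfrac1n\log(st)\ge H(F|Y')_\theta-H(F|WY')_\sigma-o(1). \tag{12}$$

It remains to identify the limit of $\sigma$. Regard all other copies of $\phi$, including their reference systems, as ancillas. Then $(W_i,Z_i)$ is the outcome of a POVM $\{O^{(i)}_{w,z}\}$ on $A_iB_i$, and

$$\sum_wO^{(i)}_{w,z}=\tilde\Lambda^{(i)}_z,\qquad \sum_zO^{(i)}_{w,z}=M^{(i)}_w\otimes I.$$

The second identity holds for two reasons. Bob's measurement does not affect $KR^{\setminus i}$ when its outcome is ignored. Also, each ancillary pair $A_kY'_k$ starts in the same state as $A_kY_k$.

Average over $i$ and pass to a further subsequence on which the averages converge to a POVM $\{O_{w,z}\}$. Put $P_z=\Pi\Lambda_z\Pi$. By (10),

$$\sum_w\Pi O_{w,z}\Pi=P_z,\qquad\sum_zO_{w,z}=M_w\otimes I. \tag{13}$$

By sharpness the $P_z$ are projectors, and they are mutually orthogonal because they sum to $\Pi$. Since $0\le\Pi O_{w,z}\Pi\le P_z$, the operator $\Pi O_{w,z}\Pi$ is supported in the range of $P_z$. Therefore

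$$\Pi O_{w,z}\Pi=P_z(M_w\otimes I)P_z .$$

The POVM $\{M_w\otimes N_{z|w}\}$ also satisfies (13), so it has the same compression to the support of $\rho$. Thus $\sigma$ converges to the state on $WRZ$ defined by $(M,N)$.

By (11) and (12), $R+S\ge I(W;RZ)-I(W;Y')$. Finally, $I(W;Y')=I(W;Y)$ because $AY'$ and $AY$ have the same state. ∎

### 3) A product receiver defines a decomposition

For a product receiver, $Q_i=(K,X^{\setminus i})$ is classical. Let $f_i$ be the $i$th coordinate of Bob's decoder. Take $W_i\in\mathcal Z^{\mathcal X}$ to be the function

$$x\mapsto f_i(K,X_1,\ldots,X_{i-1},x,X_{i+1},\ldots,X_n).$$

Then $Z_i=W_i(X_i)$. With $N_{z|w}=\sum_{x:\,w(x)=z}\Lambda^B_x$, this says that $\tilde\Lambda^{(i)}_z=\sum_wM^{(i)}_w\otimes N_{z|w}$. Averaging (10) gives

$$\sum_z\Big\|\sqrt\rho\Big(\sum_w\bar M_w\otimes N_{z|w}-\Lambda_z\Big)\sqrt\rho\Big\|_1\le\epsilon_n. \tag{14}$$

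The POVMs on $A$ indexed by $\mathcal Z^{\mathcal X}$ form a compact set, so $\bar M$ has a limit point $M$. By (14), $(M,N)$ is an $X$-decomposition. Lemma 12 and continuity show that it satisfies (7), and also (8) under the hypotheses of (b). Together with Theorem 2, this proves (a) and (b). The minimum in (9) is attained by compactness.

### 4) The alphabets can be bounded

Consider any triple $(\{M_w\},\{\Lambda^B_x\},h)$, whether or not it satisfies (6). Associate with it the operators $\tilde\Lambda_z=\sum_wM_w\otimes N_{z|w}$ and the cost

$$I(W;RB)-I(W;X)=H(RB)-H(X)+\sum_wp(w)\big[H(X|W=w)-H(RB|W=w)\big].$$

First replace $M_w$ by $\lambda_wM_w$ with $\lambda_w\ge0$. The operators $\tilde\Lambda_z$ and the last sum comprise $\kappa$ real linear functions of $\lambda$. By Carathéodory's theorem for cones, their values at $\lambda\equiv1$ are attained by some $\lambda$ with at most $\kappa$ nonzero entries. The rescaled operators form a POVM, because $\sum_z\tilde\Lambda_z=I$ is preserved.

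Next rescale the $\Lambda^B_x$ in the same way, preserving $H(W|X)$ and all $N_{z|w}$ for the remaining $w$. At most $\kappa d_B^2|\mathcal Z|+1$ outcomes remain. They form a POVM because $\sum_zN_{z|w}=I$.

Neither step changes the $\tilde\Lambda_z$ or the cost. Triples with these alphabet sizes form a compact set on which both are continuous. So the minimum in (c) is attained.

If Bob's POVM varies with $n$, apply the reduction to the triple from step 3 for each $n$. By (14) and Lemma 12(i), any limit point is a decomposition of cost at most $R$. This proves (c). ∎

## V. Proof of Theorem 6

For a collective receiver, $Q_i$ is quantum and the function $W_i$ of the previous section is unavailable. We show that, for chordal graphs, a measurement of $Q_i$ can take its place.

### 1) Graph POVMs describe the decompositions

**Lemma 13.** *In a projective instance, every graph POVM combined with (3) is a $V$-decomposition. If the support is maximal, every decomposition has $I(W;R|B)\ge H_G(A|B)$.*

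*Proof.* Let $\{M_w\}$ be a graph POVM and let $p(u,v)>0$. Only sets $w\ni u$ have $M_w\Lambda^A_u\ne0$, and for them $\tilde g(w,v)=g(u,v)$. Hence

$$\Big(\sum_wM_w\otimes N_{z|w}\Big)(\Lambda^A_u\otimes\Lambda^B_v)=1_{\{z=g(u,v)\}}\,\Lambda^A_u\otimes\Lambda^B_v=\Lambda_z(\Lambda^A_u\otimes\Lambda^B_v).$$

The support of $\rho$ lies in the sum of the ranges of these projectors, so (6) follows.

Now assume maximal support and take any decomposition. Suppose that $M_w\Lambda^A_u\ne0$ and $p(u,v)>0$. Taking the trace of (6) against $\Lambda^A_u\otimes\Lambda^B_v\le\Pi$ shows that $\operatorname{Tr}\{N_{z|w}\Lambda^B_v\}=0$ for all $z\ne g(u,v)$. These traces have a positive sum over $z$, so $g(u,v)$ is determined by $(w,v)$.

The set $\{u:M_w\Lambda^A_u\ne0\}$ is therefore independent. Merging outcomes with the same set gives a graph POVM and does not increase $I(W;R|B)$. ∎

### 2) For a chordal graph, a clique can be measured

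For pure states and $\gamma=0$, the next lemma is contained in [13], [14]. The idea of eliminating one vertex at a time is taken from there.

**Lemma 14.** *For each $k$ there is a function $\delta_k$, with $\delta_k(\gamma)\to0$ as $\gamma\to0$, such that the following holds in every dimension. Let $\bar G$ be a chordal graph on $k$ vertices. Let $\sigma_u\ge0$ have trace at most one, and suppose that $\|\sqrt{\sigma_u}\sqrt{\sigma_{u'}}\|_1\le\gamma$ for all distinct nonadjacent $u,u'$. Then some POVM $\{E_w\}$ indexed by the cliques of $\bar G$ satisfies*

$$\sum_u\sum_{w\not\ni u}\operatorname{Tr}\{E_w\sigma_u\}\le\delta_k(\gamma).$$

*Proof.* We use induction on $k$, with $\delta_1=0$. By polar decomposition, $\|\sqrt\sigma\sqrt{\sigma'}\|_1=\|J^\dagger J'\|_1$ whenever $\sigma=JJ^\dagger$ and $\sigma'=J'J'^\dagger$.

A chordal graph has a vertex $u_0$ that forms a clique $w_0$ together with all its neighbors [18]. Put $\tau=\sum_{u\notin w_0}\sigma_u$. Taking for $J'$ the block row $(\sqrt{\sigma_u})_{u\notin w_0}$ and using the triangle inequality gives $\|\sqrt{\sigma_{u_0}}\sqrt\tau\|_1\le k\gamma$.

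Let $P$ project onto the positive eigenspace of $\sigma_{u_0}-\tau$. The Powers–Størmer inequality $\|\sigma-\tau\|_1\ge\|\sqrt\sigma-\sqrt\tau\|_2^2$ [19] yields

$$\begin{aligned}\operatorname{Tr}\{(I-P)\sigma_{u_0}\}+\operatorname{Tr}\{P\tau\}&=\tfrac12\big(\operatorname{Tr}\sigma_{u_0}+\operatorname{Tr}\tau-\|\sigma_{u_0}-\tau\|_1\big)\\&\le\operatorname{Tr}\{\sqrt{\sigma_{u_0}}\sqrt\tau\}\le k\gamma.\end{aligned} \tag{15}$$

For $u\ne u_0$, put $\sigma'_u=(I-P)\sigma_u(I-P)$. If two such vertices $u,u'$ are distinct and nonadjacent, at least one lies outside the clique $w_0$, say $u$. Then $\operatorname{Tr}\{P\sigma_u\}\le k\gamma$ by (15), and Hölder's inequality gives

$$\Big\|\sqrt{\sigma'_u}\sqrt{\sigma'_{u'}}\Big\|_1=\big\|\sqrt{\sigma_u}(I-P)\sqrt{\sigma_{u'}}\big\|_1\le\gamma+\|\sqrt{\sigma_u}P\|_2\le\gamma+\sqrt{k\gamma}.$$

Deleting $u_0$ leaves a chordal graph. Let $\{E'_w\}$ be the POVM that induction provides for the $\sigma'_u$. Set $E_{w_0}=P$, set $E_w=(I-P)E'_w(I-P)$ for cliques not containing $u_0$, and set the remaining operators to zero. By (15), the claim holds with

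$$\delta_k(\gamma)=k\gamma+\delta_{k-1}\big(\gamma+\sqrt{k\gamma}\big).\qquad∎$$

### 3) The converse holds for chordal graphs

Achievability in (a) follows from Theorem 2 and Lemma 13. For the converse, take codes achieving $(R,S)$. Let $\lambda$ be the least nonzero eigenvalue of $\rho$, and put $\epsilon'_n=\epsilon_n/\lambda$. By (10),

$$\big\|\Pi(\tilde\Lambda^{(i)}_z-\Lambda_z)\Pi\big\|_\infty\le\epsilon'_n. \tag{16}$$

Let $\pi_u$ and $\pi_v$ be the maximally mixed states on the ranges of $\Lambda^A_u$ and $\Lambda^B_v$. Fix $i$ and put $\sigma_u=\mathcal E_i(\pi_u)$.

Suppose that $u,u'$ are not independent. Choose $v$ with $p(u,v),p(u',v)>0$ and $g(u,v)\ne g(u',v)$. Consider the following test on $Q_i$: prepare $B_i$ in the state $\pi_v$, run Bob's measurement, and accept if $z_i=g(u,v)$.

By maximal support, $\pi_u\otimes\pi_v$ and $\pi_{u'}\otimes\pi_v$ are supported in the range of $\Pi$. By (16), the test accepts $\sigma_u$ with probability at least $1-\epsilon'_n$, and $\sigma_{u'}$ with probability at most $\epsilon'_n$. Monotonicity of fidelity gives $\|\sqrt{\sigma_u}\sqrt{\sigma_{u'}}\|_1\le2\sqrt{\epsilon'_n}$.

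Measure each $Q_i$ with the POVM of Lemma 14. The POVM $\bar M$ of Lemma 12 then satisfies

$$\sum_u\sum_{w\not\ni u}\operatorname{Tr}\{\bar M_w\pi_u\}\le\delta_{|\mathcal U|}\big(2\sqrt{\epsilon'_n}\big)\to0.$$

It matters here that the bound does not depend on the dimension of $Q_i$, which grows with $n$.

Every limit point of $\bar M$ is therefore a graph POVM, and it gives a decomposition by Lemma 13. Lemma 12(i) gives (7), so $R\ge H_G(A|B)$. The projectors $\Lambda_z$ commute with $\Pi$, so the target is sharp. If $\rho$ is two-extendible, Lemma 12(ii) gives (8) for the same limit point. This proves (a).

For Corollary 7, full rank implies $p(u,v)>0$ for all $u,v$. The support is then maximal, and $\bar G$ is a disjoint union of cliques, one for each value of $\bar U$. Such a graph is chordal. Merging the outcomes of any graph POVM within each of these cliques gives the measurement of $\bar U$. By (11), this does not increase the right side of (7). For two-extendible states it does not increase that of (8) either, using the channel $\mathcal T$ from Lemma 12(ii).

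### 4) Every non-chordal graph has a counterexample

*The instance.* Let $\bar G$ be a graph on $\mathcal U$ with an induced cycle of length $\ell\ge4$. Let $q$ be the even number in $\{\ell,\ell+1\}$. List the vertices of the cycle in order as $u(0),\ldots,u(q-1)$. If $\ell$ is odd, list the first vertex twice, so that $u(0)=u(1)$.

Alice's space has an orthonormal basis consisting of $|0\rangle,\ldots,|q-1\rangle$ and one vector $|u\rangle$ for each vertex off the cycle. The vector $|k\rangle$ belongs to the vertex $u(k)$. Let $\Lambda^A_u$ project onto the basis vectors belonging to $u$.

Let $\mathcal V$ consist of a symbol $*$ and all pairs $\{u,u'\}$ of distinct nonadjacent vertices. Bob's projector $\Lambda^B_*$ has rank two, and his other projectors have rank one. Put $g(u,*)=*$, and $g(u,v)=u$ for $v\ne*$.

In the range of $\Lambda^B_*$, take the unit vectors $|c_k\rangle=(\cos\frac{\pi k}q,\sin\frac{\pi k}q)$. Define

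$$|\tau_r\rangle=\sqrt{2/q}\sum_{k\equiv r\ (\mathrm{mod}\ 2)}|k\rangle|c_k\rangle,\qquad r=0,1.$$

Both states have $B$-marginal $\Lambda^B_*/2$. Finally, put

$$\Pi=I\otimes\Lambda^B_*+\sum_{v\ne*}\sum_{u\in v}\Lambda^A_u\otimes\Lambda^B_v,\qquad\rho_\eta=(1-\eta)\frac{\tau_0+\tau_1}2+\eta\frac{\Pi}{\operatorname{Tr}\Pi}.$$

For $0<\eta<1$ this is a projective instance of maximal support with independence graph $\bar G$.

*Every decomposition has a positive cost.* Keep the graph $\bar G$ fixed. Let $\mu(\eta)$ be the minimum of $I(W;R|B)$ over its graph POVMs, evaluated for $\rho_\eta$. These POVMs form a compact set independent of $\eta$, so $\mu$ is continuous on $[0,1]$. We claim that $\mu(0)>0$.

Suppose that a graph POVM has $I(W;R|B)=0$ for $\rho_0$. Use the purification $2^{-1/2}\sum_r|r\rangle|\tau_r\rangle$ and measure $r$. Then $I(W;r|B)=0$ and $I(B;r)=0$, so $WB$ is independent of $r$. That is,

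$$\operatorname{Tr}_A\{M_w\tau_0\}=\operatorname{Tr}_A\{M_w\tau_1\}\quad\text{for all }w. \tag{17}$$

Every clique meets the induced cycle in a subset of an edge. Assign each $w$ to such an edge $e$, add the operators assigned to $e$, and compress the sum to the span of $|0\rangle,\ldots,|q-1\rangle$. This gives a POVM $\{M_e\}$ on that span which still satisfies (17). Each $M_e$ is supported on the at most three vectors $|k\rangle$ with $u(k)\in e$.

If $u(k)\ne u(k')$, at most one edge contains both vertices. Since $\sum_eM_e=I$, it follows that $\langle k|M_e|k'\rangle=0$ for every $e$. This applies to all distinct $k,k'$ of the same parity, so (17) becomes

$$\sum_{k:\,u(k)\in e}(-1)^k\langle k|M_e|k\rangle\,|c_k\rangle\langle c_k|=0.$$

The Bloch vectors of the $|c_k\rangle$ are distinct points on a circle. Any three of the projectors $|c_k\rangle\langle c_k|$ are therefore linearly independent. So every $M_e$ has zero diagonal, contradicting $\sum_eM_e=I$.

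Put $c=\mu(0)/2$. By Lemma 13, every decomposition for $\rho_\eta$ has $I(W;R|B)\ge c$ when $\eta>0$ is small.

*A collective receiver needs almost no communication.* Let $\Sigma$ be the adjacency matrix of the cycle on $\{0,\ldots,q-1\}$, with the sign of the edge $\{q-1,0\}$ reversed. Its eigenvalues are $2\cos\frac{(2a+1)\pi}q$ for $a=0,\ldots,q-1$. Since $q$ is even, they are all at least $-2\cos\frac\pi q$. Hence $I+\Sigma/(2\cos\frac\pi q)$ is the Gram matrix of unit vectors $|\psi_k\rangle$. Two of these vectors are orthogonal unless their indices are equal or cyclically adjacent.

Extending the formula for $c_k$ to all integers, we have $c_{k-1}+c_{k+1}=2\cos(\frac\pi q)\,c_k$ and $c_{k+q}=-c_k$. Thus both coordinates of the sequence $(-1)^kc_k$ lie in the kernel of the Gram matrix. It follows that

$$|\Psi\rangle:=\sqrt{2/q}\sum_{k\text{ even}}|\psi_k\rangle|c_k\rangle=\sqrt{2/q}\sum_{k\text{ odd}}|\psi_k\rangle|c_k\rangle. \tag{18}$$

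For the vertices off the cycle, add orthonormal vectors $|\psi_u\rangle$ orthogonal to all $|\psi_k\rangle$. Call the whole space $Q$. Let $\mathcal E:A\to Q$ have the Kraus operators

$$\sum_{k\text{ even}}|\psi_k\rangle\langle k|,\qquad\sum_{k\text{ odd}}|\psi_k\rangle\langle k|,\qquad\sum_{u\text{ off the cycle}}|\psi_u\rangle\langle u|.$$

This is a channel, because the vectors in each sum are orthonormal. It maps states in the range of $\Lambda^A_u$ into the span $\mathcal Q_u$ of the vectors $\psi$ belonging to $u$. For distinct nonadjacent $u,u'$, the spaces $\mathcal Q_u$ and $\mathcal Q_{u'}$ are orthogonal.

If Bob held $Q$, he could proceed as follows. He measures $v$ and outputs $*$ if $v=*$. If $v=\{u,u'\}$, he distinguishes $\mathcal Q_u$ from $\mathcal Q_{u'}$ and outputs the corresponding vertex. Every input in the range of $\Lambda^A_u\otimes\Lambda^B_v$ with $p(u,v)>0$ then produces $g(u,v)$ with certainty. The induced POVM on $AB$ therefore agrees with $\{\Lambda_z\}$ on the range of $\Pi$, and it produces exactly $\theta$.

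Alice can transfer $Q$ by state merging [20], which we use in the following form. Let a state on $QB$ be purified by $R'$, and suppose that $H(Q|B)<0$. Then classical communication from Alice at any rate above $I(Q;R')$ lets Bob reconstruct $Q^nB^n$, with vanishing error in the joint state with $R'^n$. No prior entanglement or common randomness is needed.

By (18), $\mathcal E$ maps $\rho_0$ to the pure state $\Psi$, which has one bit of entanglement. For the image of $\rho_\eta$, as $\eta\to0$,

$$H(Q|B)\to-1,\qquad I(Q;R')=H(Q)+H(QB)-H(B)\to0.$$

Here $R'$ consists of $R$ and the environment of $\mathcal E$.

Alice applies $\mathcal E$ to each copy and merges $Q^n$ to Bob, who then makes the measurement above on each copy. This is a code with a collective receiver, $t=1$ and vanishing error. For small $\eta$ its rate is below $\delta$. This proves (b). ∎

## VI. Discussion of the Results

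The two regions of [1] can be combined because Bob's decoder is analyzed on the ideal codeword states. The joint state of $W^nR^nB^n$ never has to be close to a tensor power, which is the requirement that produces $H(W)$ in (4). Only the marginals on $R^nB^n$ and $R^nZ^n$ must be reproduced, and these give (7) and (8).

Some hypothesis on the state is needed for the sum-rate converse with collective receivers. Let $|\psi\rangle=\sqrt{0.9}\,|{+}{+}\rangle+\sqrt{0.1}\,|{-}{-}\rangle$ and $\rho=(1-\eta)\psi+\eta I/4$, with standard bases and $Z=U$. The sum-rate expression in Corollary 7 is $H(U|B)$, which tends to $1-h_2(0.1)>0$ as $\eta\to0$. On the other hand, $H(A|B)<0$ for small $\eta$, and merging $A$ achieves $(I(A;R),0)$ with $I(A;R)\to0$.

Two problems remain open. The first is the full trade-off when the state is not two-extendible or the target is not sharp. The second is the communication rate of collective receivers outside the class in Theorem 6(a). Theorem 6(b) shows that single-copy decompositions cannot answer the second in general.
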